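# Interacting annealing processes on large product spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We run $p$ periodically interacting annealing processes on the product of $m$ copies of a fixed landscape. The landscape has one global minimum, a finite critical exponent $\alpha$ and a non-degenerate critical well. The number of interactions is a small power of $m$, and $p$ is at most a smaller power. Suppose that the bottom of the critical well is the second lowest state. Then, under the best cooling schedule, the time needed to find the global minimum with probability $1/2$ is of order $(m/p)^{1/\alpha}$, against $(m/\log 2p)^{1/\alpha}$ for independent searches. The speed-up is thus superlinear when $\alpha<1$. For the schedules that we construct, the final energies asymptotically have the law of the corner growth model. If the bottom of the critical well is not the second lowest state, the time is at least of order $(m/\log 2p)^{1/\alpha}$.

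*Mathematics Subject Classification:* 60J10, 60F10, 60K35

## 1 Introduction

Consider Markov kernels $(Q_\beta)_{\beta>0}$ on a finite set $E$, indexed by the inverse temperature, such that

$$\kappa^{-1}q(x,y)e^{-\beta V(x,y)}\le Q_\beta(x,y)\le \kappa\, q(x,y)e^{-\beta V(x,y)}. \tag{1}$$

Here $q$ is an irreducible kernel, and $V\ge0$ is finite exactly where $q>0$. As in [13], each entry of $Q_\beta$ is a quotient of finite linear combinations of real exponentials in $\beta$. The invariant law $\mu_\beta$ defines the virtual energy $W=-\lim_{\beta\to\infty}\beta^{-1}\log\mu_\beta$. We assume throughout that $W$ vanishes at a single state $f$, and that the critical exponent $\alpha$, recalled in Sect. 2, is finite. With the best cooling schedule of length $N$, the probability of missing $f$ from the worst starting point is of order $N^{-\alpha}$ [3, 14].

In the parallel scheme of Azencott and Graffigne [2], $p$ processors stand in a line. Every $r$ steps, each adopts the state of its predecessor unless its own is better. Trouvé [13] proved that the exponent of this scheme is at most $p\alpha$, the exponent of $p$ independent searches. He cautioned that this comparison ignores the multiplicative constants.

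These constants grow with the problem, and on a large problem one is content with a fixed probability of success. We therefore ask: *how much sooner than independent searches do interacting searches solve a large problem with probability $1/2$?* As large problems we take the products of independent annealing processes. In [13] such a product is the rival algorithm. Here it is the problem handed to each processor.

A configuration $z\in E^m$ consists of $m$ *sites*. It moves by $Q_\beta^{\otimes m}$ and has virtual energy $\mathbf W(z)=\sum_jW(z_j)$. Fix a period $r$, a number of periods $L$ and a schedule $\beta_1\le\dots\le\beta_L$. Put $N=rL$ and $P_n=Q_{\beta_n}^r$. The initial configurations $Z_0^1,\dots,Z_0^p$ are independent and uniform. In period $n$, the processors independently draw $Y_n^k$ from $P_n^{\otimes m}(Z_{n-1}^k,\cdot)$. Then $Z_n^1=Y_n^1$ and, for $k\ge2$,

$$Z_n^k=\begin{cases}Y_n^k&\text{if }\mathbf W(Y_n^k)<\mathbf W(Z_n^{k-1}),\\ Z_n^{k-1}&\text{otherwise.}\end{cases} \tag{2}$$

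The search *succeeds* if $\mathbf W(Z_L^p)=0$. Let $\nu_0$ be uniform on $E$, and set

$$\nu_n=\nu_0P_1\cdots P_n,\qquad \lambda=m\,\nu_L(E\setminus\{f\}).$$

Thus $\lambda$ is the mean number of wrong sites left by one processor working alone.

Our main results assume that $\alpha$ is attained at a single non-degenerate state $b$, that $L$ is a small power of $m$, and that $p$ is at most a smaller power. If $b$ is the second lowest state, the optimal times for independent and for interacting searches are

$$N_{ind}\asymp\Big(\frac m{\log 2p}\Big)^{1/\alpha},\qquad N_{int}\asymp\Big(\frac mp\Big)^{1/\alpha}.$$

No other number of interactions can gain more than a further factor of order $(\log m)^{1/\alpha}$. If $b$ is not the second lowest state, interacting searches obey the same lower bound as independent ones.

The gain comes from an exact limit law. For the schedules that we construct,

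$$\mathbb P(\text{failure})=\mathbb P(\mathrm{Poi}(\lambda)\ge p)+o(1). \tag{3}$$

So $p$ interacting processors fail as often as a single processor leaves at least $p$ wrong sites. When $b$ is also the deepest non-global minimum, (3) holds for every schedule, up to horizons slightly beyond $m^{1/\alpha}$.

Other selection rules have been studied on a fixed state space by Meise [9] and François [5]. That copying can beat independence is known in different models: see Aldous and Vazirani [1] for search on trees, and Lässig and Sudholt [8] and Frahnow and Kötzing [4] for evolutionary algorithms with migration. Our comparison concerns scheme (2) itself, optimizes the schedule on both sides, and identifies the landscapes on which the gain occurs. The use of independent wells to model slow cooling goes back to Huse and Fisher [7]. The particle system behind (3) turns out to be the combination of the totally asymmetric exclusion process with the backward dynamics of Petrov and Saenz [10, 11]. Proposition 1 below is due to them.

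Sect. 2 collects estimates for one site, and Sect. 3 treats the limiting particle system. The main results are stated and proved in Sect. 4.

## 2 Basic estimates for one annealing process

The letters $c,C$ denote positive constants depending only on the family $(Q_\beta)$.

### 2.1 Cycles and critical exponent

The tree formula of [6] gives $ce^{-\beta W}\le\mu_\beta\le Ce^{-\beta W}$. We use the cycle decomposition of $E$ described in [13, Sect. 2]. Two cycles are nested or disjoint. The exit height of a cycle $\Pi\ne E$ is

$$H_e(\Pi)=\min_{x\in\Pi,\ y\notin\Pi}\big(W(x)+V(x,y)\big)-\min_\Pi W,$$

and it is nondecreasing under inclusion.

**Definition 1.** For $x\ne f$, let $\Pi_x$ be the largest cycle containing $x$ on which $x$ minimizes $W$. The *depth* of $x$ is $H(x)=H_e(\Pi_x)$. The critical exponent is $\alpha=\min_{x\ne f}W(x)/H(x)$. We fix a minimizer $b$ and write $\Delta=W(b)$ and $H=H(b)$.

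**Theorem 1** ([13, Theorems 1 and 2(ii)]).

*(i) Started from the uniform law, and under any nondecreasing schedule, the chain is in $\Pi_b$ after $N\ge1$ steps with probability at least $cN^{-\alpha}$.*

*(ii) Let all states of $B\subset E\setminus\{f\}$ have depth at most $h$. At constant $\beta$, the chain stays in $B$ for $t$ steps with probability at most $C\exp(-cte^{-\beta h})$.*

In [13], (i) is stated for the worst initial state, to which the uniform law gives mass $1/|E|$. Part (ii) is stated with the largest exit height of a cycle in $B$, which is at most $h$. By (i), we always have

$$\lambda\ge cmN^{-\alpha}. \tag{4}$$

### 2.2 Comparison with the invariant law

**Lemma 1.** *Keep $\beta$ constant.*

*(i) $Q_\beta^t(y,z)\le\mu_\beta(z)/\mu_\beta(y)\le Ce^{-\beta(W(z)-W(y))}$ for all $t\ge0$.*

*(ii) Started from $\mu_\beta$, the chain enters or leaves $\Pi_x$ within $t$ steps with probability at most $Cte^{-\beta(W(x)+H(x))}$. Started from $y$, the same bound holds with an extra factor $e^{\beta W(y)}$.*

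*(iii) Let $a$ minimize $W$ on $E\setminus\{f\}$, and let $\theta>0$. There is $K\geq1$ such that, for large $\beta$, the chain started from $a$ visits $f$ by time $Ke^{\beta H(a)}$ with probability at least $1-\theta$.*

*Proof.* The unit mass at $y$ is at most $\mu_\beta/\mu_\beta(y)$, which gives (i). The stationary fluxes into and out of $\Pi_x$ are equal, and by (1) the latter is at most $Ce^{-\beta(W(x)+H(x))}$. This gives (ii).

For (iii), let $B=\{x\ne f:H(x)\le H(a)\}$. By Theorem 1(ii), for suitable $K$ the chain leaves $B$ by time $Ke^{\beta H(a)}$ with probability at least $1-\theta/2$. Let $x\notin B\cup\{f\}$. Then $a\notin\Pi_x$, since otherwise $a$ would minimize $W$ on $\Pi_x$ and $H(a)\ge H(x)$. By (ii), the chain visits $x$ within this time with probability at most $CKe^{-\beta(H(x)-H(a))}$, which tends to $0$. □

**Lemma 2.** *For every nondecreasing schedule and every $n\ge1$, we have $\nu_n\ge c\mu_{\beta_n}$.*

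*Proof.* By the tree formula, $\mu_\beta(x)$ is a quotient of exponential sums. A nonzero exponential sum has finitely many real zeros, so $\beta\mapsto\mu_\beta(x)$ has finitely many intervals of monotonicity. Since $-C-\beta W(x)\le\log\mu_\beta(x)\le0$, the total increase of $\log\mu_\beta(x)$ on $(0,\infty)$ is finite. Hence

$$\prod_n\ \min_x\frac{\mu_{\beta_n}(x)}{\mu_{\beta_{n+1}}(x)}\ge c .$$

Now argue by induction, starting from $\nu_0\ge\mu_{\beta_1}/|E|$ and using $\mu_{\beta_n}P_n=\mu_{\beta_n}$. □

## 3 From interacting queues to corner growth

Let $\mathcal Y=\{x\in\mathbb N^p:x_1\ge\dots\ge x_p\}$, and let $R(x)_k=\min_{l\le k}x_l$ for $x\in\mathbb N^p$. With $e_k$ the unit vectors, define two generators on $\mathcal Y$:

$$G\varphi(x)=\sum_k\big[\varphi(R(x+e_k))-\varphi(x)\big],\qquad D\varphi(x)=\sum_kx_k\big[\varphi(R(x-e_k))-\varphi(x)\big].$$

Under $uG+vD$, each processor acquires errors at rate $u$, each error disappears at rate $v$, and rule (2) is applied after every change.

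This process preserves the coordinatewise order. Indeed, use common clocks for the births, and for the deaths use common clocks indexed by $(k,i)$ which act only when $i\le x_k$.

**Definition 2.** Let $\rho_t$ be the law at time $t$ of the process with generator $G$ started from $0$.

View $x$ as a Young diagram with rows $x_k$. Then $G$ adds each available corner at rate one, so $\rho_t$ is the law of the first $p$ rows of the corner growth model.

**Proposition 1** (Petrov and Saenz [10, 11]). *Let $u,v\ge0$. Started from $\rho_{g(0)}$, the process with generator $uG+vD$ has law $\rho_{g(t)}$ at time $t$, where $g'=u-vg$.*

*Proof.* We include a direct verification. Use the columns $y_j=\#\{k:x_k\ge j\}$, with $y_0=p$. Then $G=\sum_{j\ge1}G_j$ and $D=\sum_{j\ge1}jD_j$. Here $G_j$ increases $y_j$ by one at rate $\mathbf 1_{y_j<y_{j-1}}$, and $D_j$ sends $y_j$ to each integer of $[y_{j+1},y_j)$ at rate one.

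The operator $G_i$ commutes with $D_j$ unless $i\in\{j,j+1\}$. Displaying only coordinates $j$ and $j+1$, put $\psi=\varphi(y_j,y_{j+1})-\varphi(y_{j+1},y_{j+1})$. Expanding and telescoping gives

$$[G_j,D_j]\varphi=-G_j\varphi-\psi,\qquad [G_{j+1},D_j]\varphi=G_{j+1}\varphi+\psi .$$

Hence $[G,D]=\sum_jj(G_{j+1}-G_j)=-G$, and $G^nD=DG^n-nG^n$. The state $0$ is absorbing for $D$, so summing the exponential series gives $\rho_gD=-g\rho_gG$. Therefore $\rho_{g(t)}$ solves the forward equation of $uG+vD$. The process does not explode, so its law is the only probability solution. □

**Lemma 3.** *(i) Under $\rho_t$, $x_1$ has law $\mathrm{Poi}(t)$, and $\rho_t(x_p>0)=\mathbb P(\mathrm{Poi}(t)\ge p)$.*

*(ii) Both $\rho_t$, in total variation, and the mean of $|x|=\sum_kx_k$ under $\rho_t$ are $p$-Lipschitz in $t$.*

*(iii) If $p\le t^{1/10}$, then $\rho_t(\max_k|x_k-t|>t^{3/5})\le C\exp(-ct^{1/5})$.*

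*Proof.* The first row grows as a Poisson process. So does the first column, until it reaches $p$. This gives (i). Part (ii) holds because the total jump rate is at most $p$.

The time at which $x_p$ reaches $n$ is a last passage time. It is the maximum of at most $(n+1)^p$ sums, each of $n+p-1$ independent standard exponential variables. Take $n=\lceil t-t^{3/5}\rceil$, and apply Chernoff's bound to each sum and to $x_1$. This gives (iii). □

## 4 Interacting multiple searches on a product space

### 4.1 Main results

We use the following non-degeneracy assumption.

**(A)** Every $x\notin\{f,b\}$ satisfies $W(x)\ne\Delta$, $H(x)\ne H$ and $W(x)/H(x)>\alpha$.

Under (A) there are two cases.

**(I)** $W(x)>\Delta$ for every $x\notin\{f,b\}$.

**(II)** $0<W(x)<\Delta$ for some $x$.

**Notation.** Let $N_{int}(m,p,L)$ be the least $N=rL$ for which some schedule makes (2) succeed with probability at least $1/2$. Let $N_{ind}(m,p)$ be the least $N$ for which the same is true of the best of $p$ independent runs, started uniformly, with a common nondecreasing schedule of length $N$. For $\gamma>0$, we work in the regime

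$$L=\lceil m^\gamma\rceil,\qquad 1\le p\le m^\delta,\qquad\delta=\gamma^3. \tag{5}$$

**Theorem 2.** *(i) For all $m\ge2$, $p$ and $L$,*

$$N_{ind}\ge c\Big(\frac m{\log 2p}\Big)^{1/\alpha},\qquad N_{int}\ge c\Big(\frac m{p\log m}\Big)^{1/\alpha}.$$

*Now assume (A) and (5), with $\gamma$ sufficiently small and $m\ge m_0(\gamma)$.*

*(ii) In case (I),*

$$c\Big(\frac mp\Big)^{1/\alpha}\le N_{int}\le C\Big(\frac mp\Big)^{1/\alpha},\qquad N_{ind}\le C\Big(\frac m{\log2p}\Big)^{1/\alpha}.$$

*(iii) In case (II), $N_{int}\ge c\,(m/\log2p)^{1/\alpha}$.*

**Theorem 3.** *Assume (A), (I) and (5), with $\gamma$ sufficiently small, and let $N\le m^{1/\alpha+\delta}$. If $b$ has the largest depth in $E\setminus\{f\}$, take any nondecreasing schedule. Otherwise take a schedule from Proposition 3 below.*

*Then (3) holds as $m\to\infty$. If moreover $\lambda\le m^{2\delta}$, the total variation distance between the law of $(\mathbf W(Z_L^k)/\Delta)_{k\le p}$ and $\rho_\lambda$ tends to $0$. Both statements are uniform in $p$, $N$ and the schedule.*

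*Remark 1.* Let $\tau_1,\dots,\tau_p$ be independent standard exponential variables. Up to $o(1)$, the interacting searches of Theorem 3 fail with probability $\mathbb P(\sum_k\tau_k\le\lambda)$. Independent searches with the same schedule fail with probability $\mathbb P(\max_k\tau_k\le\lambda)$. For fixed $p$ and small $\lambda$, these quantities behave like $\lambda^p/p!$ and $\lambda^p$. The gain therefore lies in the constant, which is consistent with [13].

The proof has five steps. Step 1 compares every processor with a limited number of ordinary annealing trajectories. Step 2 isolates a final phase in which few sites are at $b$. Steps 3 and 4 treat case (I), and Step 5 treats case (II).

**Convention.** In regime (5), inequalities hold for $\gamma$ small enough and then $m$ large enough. We put

$$M=m^{\gamma^2},\qquad \ell=m^{2\delta}.$$

The constants in $O(\gamma)$ and $O(\gamma^2)$ do not depend on $\gamma$. The letter $\varepsilon$ stands for $m^{-\eta}$, where $\eta>0$ may change from line to line but *does not depend on $\gamma$*. Thus $\varepsilon$ absorbs any factor $m^{O(\gamma)}$, such as a fixed power of $p$, $\ell$, $M$ or $L$.

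For a function $\phi$ on $E$ and $z\in E^m$, we write $\phi(z)=\sum_j\phi(z_j)$. Finally, $X_n^k$ is the number of sites of $Z_n^k$ equal to $b$.

### 4.2 Proof – Step 1: ancestral lines

**Lemma 4.** *(i) For $n\ge1$, all the $Y_n^k$ and $Z_n^k$ belong to a family of at most $\min(p^n,(n+1)^{p-1})$ random configurations, each of law $\nu_n^{\otimes m}$.*

*(ii) Assume (5). Let $\phi:E\to[0,h]$, $0\le n\le L$ and $\sigma=m\nu_n(\phi)$. With probability at least $1-m^{-2}$, each $z$ among the $Z_n^k$, and among the $Y_n^k$ if $n\ge1$, satisfies*

$$|\phi(z)-\sigma|\le\sqrt{h\sigma\ell}+h\ell .$$

*Proof.* Write $Y_n^k=\Phi_{n,k}(Z_{n-1}^k)$, where the $\Phi_{n,k}$ are independent random maps realizing $P_n^{\otimes m}$. By (2), each configuration at time $n$ has the form

$$\Phi_{n,k_n}\circ\dots\circ\Phi_{1,k_1}(Z_0^{k_1}),\qquad k_1\le\dots\le k_n.$$

For a fixed sequence of indices this has law $\nu_n^{\otimes m}$. Counting the sequences gives (i).

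By Bernstein's inequality, a configuration of law $\nu_n^{\otimes m}$ violates the bound in (ii) with probability at most $2e^{-3\ell/8}$. A union bound concludes, since $p\log(L+1)=o(\ell)$. □

In particular,

$$\mathbb P(\text{success})\le(L+1)^{p-1}e^{-\lambda}. \tag{6}$$

*Proof of Theorem 2(i).* Independent runs succeed with probability at most $pe^{-\lambda}$, so they need $\lambda\le\log2p$. For interacting runs we may suppose $L\le N\le m^{1/\alpha}$, and then (6) forces $\lambda\le Cp\log m$. Apply (4) in both cases. □

### 4.3 Proof – Step 2: the final phase

From now on we assume (A) and (5). If $\lambda>\ell$, the success probability tends to $0$ by (6), and both sides of (3) tend to $1$. In Steps 2, 3 and 5 we may therefore assume

$$N\le m^{1/\alpha+\delta},\qquad\lambda\le\ell. \tag{7}$$

By (4), this implies $r=m^{1/\alpha+O(\gamma)}$.

Partition $E\setminus\{b\}$ into

$$E_-=\{W<\Delta\},\qquad E_d=\{x\ne f:H(x)>H\},\qquad E_+=\text{the remaining states}.$$

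By the definition of $\alpha$, the states of $E_-\setminus\{f\}$ have depth less than $H$, and those of $E_d$ have energy greater than $\Delta$. By (A), the states of $E_+$ have both properties.

Let $n_0\ge1$ be the least index such that $m\nu_n(b)\le M$ for all $n_0\le n\le L$. For $n\ge n_0$, Lemma 2 and (7) give

$$e^{-\beta_n\Delta}\le CM/m,\qquad re^{-\beta_nH}\le m^{-\gamma+O(\gamma^2)}. \tag{8}$$

For such $n$ and for $0\le t\le r$, Lemma 1(i) and (ii) then give

$$\begin{aligned}Q_{\beta_n}^t(x,E\setminus E_-)&\le\varepsilon\qquad(x\in E_-),\\ Q_{\beta_n}^t(x,E\setminus E_d)&\le\varepsilon\qquad(x\in E_d),\\ 1-Q_{\beta_n}^t(b,b)&\le Cre^{-\beta_nH}+\varepsilon .\end{aligned} \tag{9}$$

For the second line, note that the minima of $W$ on $\Pi_x$ all have depth $H(x)$. To end outside $E_d$, the chain must therefore leave $\Pi_x$ or end at a higher energy. The third line is proved in the same way.

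It follows from (9) and the definition of $n_0$ that

$$M/2\le m\nu_{n_0}(b)\le M,\qquad m\nu_n(E_d)\le2m\nu_L(E_d)\le2\ell\quad(n\ge n_0). \tag{10}$$

Let $n_1$ be the last index with $e^{\beta_nH}\le Nm^\gamma$. It exists and satisfies $n_1\ge n_0$. Otherwise (9) would give $\prod_{n>n_0}P_n(b,b)\ge1/2$, and hence $\lambda\ge M/4>\ell$. Again by (9),

$$\sum_{n>n_1}\big(1-P_n(b,b)\big)\le Cm^{-\gamma}. \tag{11}$$

For $n\le n_1$ and any fixed $0\le h<H$, the quantity $re^{-\beta_nh}$ is at least a positive power of $m$.

**Lemma 5.** *For $n_0\le n\le n_1$, we have $m\nu_n(E_+)\le\varepsilon$. With probability at least $1-\varepsilon$, the following hold for all $k$:*

*(i) $Y_n^k$ and $Z_n^k$ have no site in $E_+$ for $n_0\le n\le n_1$;*

*(ii) they have at most $2M$ sites in $\{b\}\cup E_d$ for $n_0\le n\le L$;*

*(iii) $|X_{n_0}^k-m\nu_{n_0}(b)|\le2\sqrt{M\ell}$.*

*Proof.* Parts (ii) and (iii) follow from (10) and Lemma 4(ii).

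Let $n_0\le n\le n_1$. By Theorem 1(ii), a site visits $\{f,b\}\cup E_d$ during period $n$, except with probability at most $m^{-2}$. Apply the strong Markov property at the first such visit, together with Lemma 1(i), (8) and (9). From $f$, the site ends the period in $E_+$ with probability at most $\varepsilon/m$. From $\{b\}\cup E_d$, it ends in $E_+$ with probability at most $\varepsilon$, and in $\{b\}\cup E_d$ with probability at least $1/2$. Hence, for all $x$,

$$P_n(x,E_+)\le\varepsilon/m+\varepsilon\phi(x),\qquad \phi=P_n(\cdot,\{b\}\cup E_d).$$

Since $m\nu_{n-1}(\phi)\le M+2\ell$, we get $m\nu_n(E_+)\le\varepsilon$. By Lemma 4(ii), $\phi(Z_{n-1}^k)\le2M$ for all $k$, except with probability $m^{-2}$. A union bound over sites, processors and periods gives (i). □

### 4.4 Proof – Step 3: the limit law in case (I)

**Proposition 2.** *Assume (I) and (7), and let $\lambda_b=m\nu_L(b)$. Then $m\nu_L(E_+)\le\varepsilon$. Moreover, one can construct a random vector $\xi_L$, whose law is within $o(1)$ of $\rho_{\lambda_b}$ in total variation, such that with probability at least $1-\varepsilon$:*

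*(i) $X_L\ge\xi_L$;*

*(ii) if no $Z_{n_0}^k$ has a site in $E_d$, then $\mathbf W(Z_L^k)=\Delta\xi_L^k$ for all $k$.*

*Proof.* Here $E_-=\{f\}$. For $n>n_0$, put $u_n=mP_n(f,b)$ and $v_n=P_n(b,f)$. By Lemma 1 and (8),

$$u_n,\,v_n\le m^{-\gamma+O(\gamma^2)},\qquad mP_n(f,E_+\cup E_d)+P_n(b,E_+\cup E_d)\le\varepsilon .$$

Combine this with (9) and Lemma 5. With probability at least $1-\varepsilon$, no site is in $E_+$ at any time $n\ge n_0$, and the only changes over a period are between $f$ and $b$ or within $E_d$. Since $Z_L^1$ has law $\nu_L^{\otimes m}$, this gives $m\nu_L(E_+)\le\varepsilon$.

*Reduction to the counts.* Suppose that each $Z_{n-1}^k$ has no site in $E_+$ and at most $2M$ sites different from $f$. Given the past, the numbers of $b$-sites in the $Y_n^k$ are then within $\varepsilon$, in total variation, of independent variables with laws

$$\mathrm{Bin}(X_{n-1}^k,1-v_n)*\mathrm{Poi}(u_n).$$

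These laws increase stochastically with $X_{n-1}^k$. Realize them by independent nondecreasing random maps $\Psi_{n,k}:\mathbb N\to\mathbb N$, independent of $Z_{n_0}$. Coupling period by period, we can arrange that $Y_n^k$ has exactly $\Psi_{n,k}(X_{n-1}^k)$ sites at $b$, for all $n>n_0$ and all $k$, with probability at least $1-\varepsilon$. Define

$$\xi_{n_0}=R(X_{n_0}),\qquad\xi_n=R\big((\Psi_{n,k}(\xi_{n-1}^k))_{k\le p}\big).$$

Since $Z_n^k$ is one of $Y_n^1,\dots,Y_n^k$, induction gives $X_n\ge\xi_n$ and $X_n^1=\xi_n^1$. If there is no site in $E_d$, each energy is $\Delta$ times the corresponding count, and (2) gives $X_n=\xi_n$. This proves (i) and (ii).

*Passage to continuous time.* Start from $x\in\mathcal Y$ with $x_1\le2M$. Both one step of $\xi$ and the time-one kernel of $u_nG+v_nD$ agree with $I+u_nG+v_nD$ up to an error $Cp^2(u_n+Mv_n)^2$ in total variation. These errors sum to at most $m^{-\gamma+O(\gamma^2)}$. At a cost $m^{-\gamma/2}$, we may thus replace $\xi$ by the process $\zeta$ driven successively by these generators and started from $\xi_{n_0}$.

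*Comparison with corner growth.* Using the monotone coupling, run two further copies $\zeta^-\le\zeta^+$ with initial laws $\rho_{t_-}$ and $\rho_{t_+}$, where

$$t_\pm=(1\pm M^{-1/3})\,m\nu_{n_0}(b).$$

By Lemmas 3(iii) and 5(iii), we have $\zeta^-\le\zeta\le\zeta^+$ with probability at least $1-\varepsilon$.

By Proposition 1, $\zeta_L^\pm$ has law $\rho_{\lambda_\pm}$, where $\lambda_\pm$ is the image of $t_\pm$ under one affine map with nonnegative coefficients. Hence $\lambda_-\le\lambda_+\le(1+3M^{-1/3})\lambda_-$. The first coordinate of $\zeta_L^-$ has law $\mathrm{Poi}(\lambda_-)$ and is at most $X_L^1$ with probability $1-o(1)$. As $\mathbb EX_L^1\le\ell$, this forces $\lambda_-\le C\ell$. By Lemma 3(ii),

$$\mathbb P(\zeta_L^-\ne\zeta_L^+)\le\mathbb E|\zeta_L^+|-\mathbb E|\zeta_L^-|\le Cp\ell M^{-1/3}.$$

So the law of $\xi_L$ is within $M^{-1/4}$ of $\rho_{\lambda_-}$.

Finally, $X_L^1$ has law $\mathrm{Bin}(m,\lambda_b/m)$, so $\mathrm{Poi}(\lambda_b)$ and $\mathrm{Poi}(\lambda_-)$ are within $2M^{-1/4}$ of each other. Integrating $x\mapsto(1-1/\ell)^x$ gives $|\lambda_b-\lambda_-|\le C\ell M^{-1/4}=o(1/p)$. Lemma 3(ii) completes the proof. □

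### 4.5 Proof – Step 4: a schedule of optimal order

As in [3], we use a piecewise constant schedule that depends on the horizon. Selection could favour sites caught in wells deeper than $b$. We prevent this by emptying those wells within a bounded number of periods.

**Proposition 3.** *Assume (I), and let $N=rL$ satisfy $m^{(1-3\delta)/\alpha}\le N\le m^{1/\alpha+\delta}$. There are a nondecreasing schedule and an index $J$ such that*

$$\lambda\le CmN^{-\alpha},\qquad m\nu_J(b)>M,\qquad m\nu_L(E\setminus\{f,b\})\le\varepsilon .$$

*With probability at least $1-\varepsilon$, all sites of all $Z_n^k$ with $n\ge J$ lie in $\{f,b\}$.*

*Proof.* Again $r=m^{1/\alpha+O(\gamma)}$. Define $\bar\beta$ by $e^{\bar\beta H}=r^{1-\gamma}$. Let $J=\lceil1/\gamma\rceil$, and put $\beta_n=n\bar\beta/J$ for $n\le J$. We claim that, for $1\le n\le J$,

$$\nu_n\le C\mu_{\beta_n}+\pi_n, \tag{12}$$

where $\pi_n$ is a measure of mass at most $n\varepsilon/m$ and $C=\sup_\beta1/\mu_\beta(f)$.

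The increments of $\beta$ are $O(\gamma)\log m$. By the induction hypothesis, or directly if $n=1$, the law $\nu_{n-1}$ is therefore the sum of a measure of mass at most $(n-1)\varepsilon/m$ and a subprobability $\nu'\le m^{O(\gamma)}\mu_{\beta_n}$. By Lemma 1(i), the trajectories from $\nu'$ that visit $f$ during period $n$ contribute at most $C\mu_{\beta_n}$ to $\nu_n$.

Let $S=\{x\ne f:e^{\beta_nH(x)}>r^{1-\gamma}\}$, which is contained in $E_d$. By Theorem 1(ii), the trajectories avoiding $S\cup\{f\}$ have mass at most $C\exp(-cr^\gamma)$. By Lemma 1(ii), those visiting a given $x\in S$ have mass at most

$$m^{O(\gamma)}e^{-\beta_nW(x)}\big(1+re^{-\beta_nH(x)}\big)\le m^{O(\gamma)}r^{-W(x)/H(x)}\le\varepsilon/m,$$

because $W(x)/H(x)>\alpha$. This proves (12).

Put $E'=E\setminus\{f,b\}$. Since $e^{-\bar\beta\Delta}=m^{-1+O(\gamma)}$, (12) and (I) give $m\nu_J(E')\le\varepsilon$. As $p^J\le m^{O(\gamma^2)}$, Lemma 4(i) shows that no processor has a site in $E'$ at time $J$, except with probability $\varepsilon$. By Lemma 2,

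$$m\nu_J(b)\ge cmr^{-\alpha}\ge cm^{\alpha(\gamma-\delta)}>M.$$

For any continuation with $\beta_n\ge\bar\beta$, Lemma 1(i) gives

$$mP_n(f,E\setminus\{f\})\le m^{O(\gamma)},\qquad mP_n(f,E')+P_n(b,E')\le\varepsilon.$$

Summing over periods, we get $m\nu_n(E\setminus\{f\})\le m^{O(\gamma)}$, and then $m\nu_n(E')\le\varepsilon$, for all $n\ge J$. By Lemma 4(ii), each processor has at most $m^{O(\gamma)}$ sites at $b$ throughout, except with probability $\varepsilon$. So no site of $E'$ appears at any time $n\ge J$, except with probability $\varepsilon$.

It remains to choose the continuation. Take $K$ from Lemma 1(iii), with $a=b$ and $\theta=2^{-\alpha-1}$. Let $t_i=2^ir^{1-\gamma}$, and let $I$ be the largest index with $Kt_I\le N/4$. In stage $i=1,\dots,I$, hold $e^{\beta H}=t_i$ for $\lceil Kt_i/r\rceil$ periods. In total we use at most $J+I+L/2\le L$ periods, since $I=O(\log m)$. Prolong the last stage until period $L$.

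Let $\omega_i$ be the probability that a site of a single run differs from $f$ after stage $i$, with $\omega_0$ referring to time $J$. Then $\omega_0\le Ct_0^{-\alpha}$ by (12). By Lemma 1(i) and (iii),

$$\omega_i\le\theta\omega_{i-1}+Ct_i^{-\alpha}+\varepsilon/m .$$

Since $\varepsilon/m\le N^{-\alpha}\le t_i^{-\alpha}$, we get $t_i^\alpha\omega_i\le\frac12t_{i-1}^\alpha\omega_{i-1}+C$. Thus $\lambda=m\omega_I\le Cmt_I^{-\alpha}\le CmN^{-\alpha}$. □

*Proof of Theorem 3.* We may assume (7). Either $E_d$ is empty, or the schedule is that of Proposition 3, in which case $n_0>J$. In both cases $\lambda-\lambda_b\le\varepsilon$, and no site is in $E_d$ at time $n_0$, except with probability $\varepsilon$. Proposition 2(ii) and Lemma 3(ii) give the law of the energies. Lemma 3(i) then gives (3). □

*Proof of Theorem 2(ii).* Take the least multiple $N$ of $L$ for which the bound of Proposition 3 ensures $\lambda\le p/4$. By (3) and Markov's inequality, the failure probability is at most $1/4+o(1)$. This is the upper bound on $N_{int}$.

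For independent runs, ensure $\lambda\le\frac14\log2p$ in the same way. Each run then succeeds with probability at least $e^{-2\lambda}\ge(2p)^{-1/2}$. One of them succeeds with probability at least $1-e^{-\sqrt{p/2}}>1/2$.

For the lower bound, let $N\le c'(m/p)^{1/\alpha}$ with $c'$ small. We may assume (7). Since $\Pi_b\setminus\{b\}\subset E_+$, Theorem 1(i) and Proposition 2 give $\lambda_b\ge cmN^{-\alpha}-\varepsilon\ge8p$. By Proposition 2(i), Lemma 3(i) and Chebyshev's inequality,

$$\mathbb P(\text{success})\le\mathbb P(\mathrm{Poi}(\lambda_b)<p)+o(1)\le1/4+o(1).\qquad\square$$

### 4.6 Proof – Step 5: case (II)

Assume (II) and (7). We show that

$$\mathbb P(\text{success})\le2p\exp(-cmN^{-\alpha})+o(1), \tag{13}$$

which implies Theorem 2(iii). The reason is that thermal fluctuations among the states below $b$ decide the comparisons in (2), so selection cannot see the sites at $b$.

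*Size of the fluctuations.* Let $a$ minimize $W$ on $E\setminus\{f\}$. Then $W(a)<\Delta$ and $H(a)<H$. For $n_0<n\le n_1$, Lemma 1(i) and (iii) give $P_n(f,f)\ge1/2$ and $P_n(a,f)\ge1/4$. By invariance of $\mu_{\beta_n}$, we get $P_n(f,E\setminus\{f\})\ge\mu_{\beta_n}(a)/4$. On the other hand, $P_n(f,E\setminus E_-)\le Ce^{-\beta_n\Delta}$. Since $e^{\beta_n\Delta}\le m^{1+O(\gamma)}$,

$$mP_n(f,E_-\setminus\{f\})\ge cme^{-\beta_nW(a)}\ge1/\varepsilon. \tag{14}$$

*An auxiliary system.* At time $n_0$, *mark* all sites outside $E_-$. Let $\hat Z_{n_0}$ be obtained from $Z_{n_0}$ by setting the marked sites to $f$. Let $(\hat Y,\hat Z)$ follow (2) until time $n_1$, with the conditioned kernels $P_n(x,\cdot\mid E_-)$. Let $\mathcal F$ be generated by $Z_{n_0}$ and this whole evolution.

Given $\mathcal F$, build $(Y',Z')$ from $Z'_{n_0}=Z_{n_0}$, with fresh randomness for each site, processor and period.

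- An unmarked site in state $x$ becomes marked with probability $P_n(x,E\setminus E_-)$, and then moves by $P_n(x,\cdot\mid E\setminus E_-)$. Otherwise it takes its state in $\hat Y_n^k$.
- A marked site moves by $P_n$ and stays marked.
- The processors then copy each other, marks included, exactly as in $\hat Z$.

Unmarked sites always agree with the auxiliary system. Given the past of both systems, the $Y_n'^k$ are independent with laws $P_n^{\otimes m}(Z_{n-1}'^k,\cdot)$. We may therefore take $Z=Z'$ until the energies of the $Y_n'^k$ and those of the $\hat Y_n^k$ are first ordered differently.

Up to that time, and outside an event of probability $\varepsilon$, Lemma 5 shows that each configuration has at most $2M(L+1)$ marked sites. Hence

$$|\mathbf W(Y_n'^k)-\mathbf W(\hat Y_n^k)|\le CML .$$

With the same proviso, Lemmas 2 and 4(ii) show that each $\hat Z_{n-1}^k$ has at least $cm$ sites at $f$.

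We now use the Kolmogorov–Rogozin inequality [12]. If independent variables $U_j$ put mass at most $1-d_j$ on every interval of a given length, then $\sum_jU_j$ puts mass at most $C(\sum_jd_j)^{-1/2}$ on every such interval. Apply this with length $W(a)/2$. By (14), given the past, $\mathbf W(\hat Y_n^k)$ falls in any prescribed interval of length $m^{O(\gamma)}$ with probability at most $\varepsilon$. These energies are conditionally independent. A union bound over pairs of processors and over periods therefore gives

$$\mathbb P(Z_n=Z_n'\text{ for all }n_0\le n\le n_1)\ge1-\varepsilon .$$

*Counting the sites at $b$.* Given $\mathcal F$, the ancestral line of $Z_{n_1}'^k$ is fixed, so its sites are independent. It has no site at $b$ with conditional probability at most $e^{-\Lambda_k}$, where $\Lambda_k$ is the conditional mean number of such sites.

Put $\phi_n=\mathbf 1_{E_-}P_n(\cdot,b)$, so that $\phi_n\le\varepsilon$ by (9). Put also $w_n=\prod_{n<i\le n_1}P_i(b,b)$. By (9), an initially unmarked site stays unmarked throughout with conditional probability at least $1/2$. Count only the sites that start at $b$, or are at $b$ when first marked, and then remain there. On the event that each $Z_{n_0}^l$ has at most $2M$ marked sites, this gives

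$$\Lambda_k\ge w_{n_0}\min_lX_{n_0}^l+\frac12\sum_{n_0<n\le n_1}w_n\min_l\phi_n(\hat Z_{n-1}^l)-\varepsilon .$$

We have $m\nu_{n-1}(\phi_n)\le M$. By Lemma 4(ii) with $h=\varepsilon$, Lemma 5(iii) and the bound on the marked sites, with probability at least $1-\varepsilon$,

$$\phi_n(\hat Z_{n-1}^l)\ge m\nu_{n-1}(\phi_n)-\varepsilon,\qquad X_{n_0}^l\ge\tfrac12m\nu_{n_0}(b)$$

for all $n$ and $l$. On the other hand, (9), (10) and Lemma 5 give

$$m\nu_n(b)\le m\nu_{n-1}(b)P_n(b,b)+m\nu_{n-1}(\phi_n)+\varepsilon .$$

Iterating this inequality, we find that with probability at least $1-\varepsilon$,

$$\min_k\Lambda_k\ge\tfrac12m\nu_{n_1}(b)-\varepsilon\ge cmN^{-\alpha}-\varepsilon .$$

The last step uses Theorem 1(i) at time $rn_1\le N$, together with $m\nu_{n_1}(E_+)\le\varepsilon$.

Thus every processor has a site at $b$ at time $n_1$, except with probability at most $2p\exp(-cmN^{-\alpha})+\varepsilon$. By (11) and Lemma 5(ii), the probability that any site of any processor changes from $b$ over a later period is at most $CpMm^{-\gamma}+\varepsilon=o(1)$. This proves (13). □

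### 4.7 A three-state example

Take the example of [13, Sect. 4.5]. Here $E=\{a,A,B\}$, and the finite off-diagonal costs are

$$V(a,A)=0,\quad V(A,a)=2,\quad V(A,B)=4,\quad V(B,A)=3.$$

Then $f=A$, $W(B)=1$, $H(B)=3$, $W(a)=2$ and $H(a)=0$. Hence $b=B$ and $\alpha=1/3$. In [13] this example shows that, with $r=1$, a second interacting processor need not improve the exponent at all.

Conditions (A) and (I) hold, and $b$ has the largest depth. In regime (5), on $E^m$,

$$N_{int}\asymp(m/p)^3,\qquad N_{ind}\asymp(m/\log2p)^3.$$

Even the total number $pN_{int}$ of annealing steps decreases like $p^{-2}$.

Now change $V(A,a)$ to $1/2$. The exponent and the depths are unchanged, but $W(a)=1/2$, so we are in case (II). Then $N_{int}\ge c(m/\log2p)^3$.

## 5 Conclusion

On a fixed landscape with one global minimum, periodic interactions do not improve the convergence exponent. On large products satisfying (A), and in regime (5), they divide the effective size of the problem by $p$ exactly when the bottom of the critical well is the second lowest state. Independent searches divide it only by $\log 2p$.

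Our upper bounds require a period that grows with $m$, and a number of processors bounded by a small power of $m$. For other periods, including $r=1$, we have proved only the lower bound of Theorem 2(i). We do not know whether the factor $\log m$ in that bound can always be removed.
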